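\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\Xb}{\overline X}
\newcommand{\UCBs}{\ensuremath{\mathrm{UCB}_{\sqrt{\cdot}}}}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}

\title{Short Proofs of Two Simple Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
$\varepsilon$-greedy and \UCBs{} are two sampling schemes for the root node
of Monte Carlo tree search. Tolpin and Shimony stated simple regret bounds
for both, with outlines of proofs. We give short, complete proofs, each
applying Hoeffding's inequality once and each yielding a better exponent.

For \UCBs{}, reflecting an earlier sample mean through the final one removes
the need to estimate how often the non-optimal arms are pulled. The resulting
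bound holds in finite time, and without the original qualification ``with
probability at least $1-\eta$''. For $\varepsilon$-greedy, two sample means
are compared directly, with no threshold to optimize. An example shows that
for this scheme the qualification cannot be dropped.
\end{abstract}

\section{Introduction}

Sampling at the root of a search tree serves to select a single move, so its
natural measure of quality is the simple regret. On these grounds
\citet{TS} proposed replacing UCB at the root by $\varepsilon$-greedy or
\UCBs{}. Their two theorems bound the simple regret of these schemes on a set
of arms.

Both proof outlines put a threshold between a non-optimal arm and the best
arm, bound the probability that either sample mean crosses it, and substitute
the limiting numbers of pulls into the result. Completing this plan takes
more work than the outlines show. The numbers of pulls depend on the rewards,
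so they cannot be inserted directly into Hoeffding's inequality. Replacing a
number of pulls by an asymptotic equivalent inside an exponential may cost an
unbounded factor. For \UCBs{}, the limiting numbers also need a proof of their
own. We avoid most of this work by applying the inequality to different
random variables.

The next section states the two bounds and reviews earlier work. The schemes
are then analyzed in turn, and the proofs are compared with the earlier ones.

\section{Background and Related Work}

\subsection{Multi-armed bandits and simple regret}

There are $K\ge2$ arms. The $s$th pull of arm $i$ returns $X_{i,s}\in[0,1]$.
All the variables $X_{i,s}$, $s\ge1$, are drawn in advance and independently,
and those of arm $i$ have a common distribution with mean $\mu_i$. Let
$\Xb_{i,s}$ be the average of $X_{i,1},\dots,X_{i,s}$. Put
$\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. Several arms may be optimal.
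We assume that some arm is not, since otherwise the regret is zero, and write
$\Delta$ for the least positive $\Delta_i$.

A scheme starts by pulling each arm once. At time $t\ge K$, that is, after $t$
pulls, arm $i$ has \emph{count} $n_i(t)$ and sample mean
$\Xb_i(t)=\Xb_{i,n_i(t)}$. The vector of counts is $\mathbf n(t)$. Ties are
broken by any rule that does not look at unobserved rewards.

\begin{dfn}
The \textbf{current best arm} $\alpha_t$ is an arm maximizing $\Xb_i(t)$.
Selecting it after $n$ pulls loses $r_n=\Delta_{\alpha_n}$. The
\textbf{simple regret} is $\IE r_n$.
\end{dfn}

Theorems 1 and 2 of \citet{TS} assert that, given $0<\eta<1$ and $\gamma>1$,
for every sufficiently large $n$ the simple regret is, ``with probability at
least $1-\eta$'', at most
\begin{align}
&2\gamma\sum_{i=1}^K\Delta_i\exp\left(\frac{-2\Delta_i^2n\varepsilon}
 {\Bigl(1+\sqrt{\frac{(K-1)\varepsilon}{1-\varepsilon}}\Bigr)^2}\right)
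 &&\text{for $\varepsilon$-greedy,}\label{eqn:ts-greedy}\\
&2\gamma\sum_{i=1}^K\Delta_i\exp\left(-\frac{c\sqrt n}2\right)
 &&\text{for $\UCBs(c)$.}\label{eqn:ts-ucb}
\end{align}
(Their first statement has a stray $\Delta_j$ in the exponent. We follow the
last line of their proof.)

Since $\IE r_n$ is a number, the probability clause needs an interpretation.
In the outlines it accounts for the counts being far from their limits. We
therefore take the assertion to be that $\IE[r_n\mid\mathbf n(n)]$ obeys the
bound with probability at least $1-\eta$. We also settle the other natural
readings. Both bounds hold for the realized loss $r_n$, and for its
expectation given an event of probability at least $1-\eta$. For the
unconditional expectation, (\ref{eqn:ts-ucb}) holds and (\ref{eqn:ts-greedy})
is false in general.

\subsection{Tools and earlier analyses}

We use two standard facts about bounded random variables.
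\begin{itemize}
\item \emph{Hoeffding's inequality} \citep[Theorem~2]{Hoeffding}. Let
$S=\sum_k\lambda_kY_k$ be a finite sum, with independent $Y_k\in[0,1]$ and
fixed real weights $\lambda_k$, not all zero. For $x>0$,
\[
\Pr[S-\IE S\ge x]\le\exp\Bigl(-2x^2\big/\textstyle\sum_k\lambda_k^2\Bigr).
\]
\item \emph{The strong law} \citep[Theorem~2.18]{HallHeyde}. If
$Z_t\in[0,1]$ are adapted to a filtration $(\mathcal F_t)$, then
$\frac1n\sum_{t\le n}(Z_t-\IE[Z_t\mid\mathcal F_{t-1}])\to0$ almost surely.
This is needed only for $\varepsilon$-greedy.
\end{itemize}

\citet[Proposition~1]{BMS} analyze round-robin sampling by applying
Hoeffding's inequality to the difference of two sample means. Our
$\varepsilon$-greedy proof carries their argument over to random counts by a
union bound, as in the method of types. \citet{WTP} give a general large
deviation theorem for passing from fixed to adaptive allocations. The union
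bound is an elementary substitute for it.

The closest complete analysis of a scheme like \UCBs{} that we know is that
of UCB-E \citep{ABM}, a variant of UCB \citep{Auer} with a large, fixed
exploration parameter. It bounds the counts from above and from below by two
inductions. Our proof borrows two familiar devices. One is that some arm must
receive a constant fraction of the pulls, which \citet{BMS} use to analyze
selection of the most played arm. The other is to inspect the last pull of
such an arm, as \citet{KZ} and \citet{LWW}, among others, do to bound the
remaining counts from below. The reflection replaces that lower bound. We
have not seen it used for this purpose before.

\section{Analysis of Sampling on Sets}

\subsection{$\varepsilon$-greedy sampling}

\begin{dfn}
Let $0<\varepsilon<1$ and $q=\frac{1-\varepsilon}{K-1}$. At time $t\ge K$,
given the past, the \textbf{$\varepsilon$-greedy} scheme chooses $\alpha_t$
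with probability $\varepsilon$ and each remaining arm with probability $q$.
\end{dfn}

\begin{thm}\label{thm:greedy}
Let $0<\rho<(1/\varepsilon+1/q)^{-1}$. Under $\varepsilon$-greedy sampling,
with probability tending to $1$ as $n\to\infty$,
\[
\IE[r_n\mid\mathbf n(n)]\le B_n:=\sum_{i=1}^K\Delta_i\exp(-2\rho\Delta_i^2n).
\]
\end{thm}

\begin{proof}
Each arm is always chosen with probability at least $\min(\varepsilon,q)$. By
the strong law, almost surely every arm is pulled infinitely often, so
$\Xb_i(t)\to\mu_i$ and $\alpha_t$ is optimal for all large $t$. From then on,
each non-optimal arm is chosen with probability $q$, and the optimal arms
together with probability at least $\varepsilon$. By the strong law again,
the fraction of pulls given to each non-optimal arm tends to $q$, and the
fraction given to the optimal arms has a limit of at least $\varepsilon$.

Fix $\sigma$ with $\rho<\sigma<(1/\varepsilon+1/q)^{-1}$. For a possible value
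$\mathbf m$ of $\mathbf n(n)$, let $m_*$ be the total count of the optimal
arms. Call $\mathbf m$ \emph{typical} if
\[
\frac1{m_i}+\frac1{m_*}\le\frac1{\sigma n}\qquad\text{for all non-optimal }i.
\]
By the limits above, the event $T_n$ that $\mathbf n(n)$ is typical has
probability tending to $1$.

Fix a typical $\mathbf m$ and a non-optimal $i$. If $\mathbf n(n)=\mathbf m$
and $\alpha_n=i$, then
\[
S:=\Xb_{i,m_i}-\sum_{k\text{ optimal}}\frac{m_k}{m_*}\,\Xb_{k,m_k}\ge0.
\]
Here $S$ is a fixed linear combination of independent rewards. Its mean is
$-\Delta_i$ and its squared weights sum to $1/m_i+1/m_*$, so Hoeffding's
inequality gives $\Pr[S\ge0]\le\exp(-2\sigma\Delta_i^2n)$. There are at most
$n^K$ vectors $\mathbf m$, hence
\begin{equation}\label{eqn:typical}
\IE[r_n\mathbf 1_{T_n}]\le n^K\sum_{i=1}^K\Delta_i\exp(-2\sigma\Delta_i^2n)=o(B_n).
\end{equation}
As $T_n$ is determined by $\mathbf n(n)$, Markov's inequality yields
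\[
\Pr\bigl[\IE[r_n\mid\mathbf n(n)]>B_n\bigr]
\le1-\Pr[T_n]+\IE[r_n\mathbf 1_{T_n}]/B_n\longrightarrow0.\qedhere
\]
\end{proof}

\begin{crl}[Theorem 1 of Tolpin and Shimony]
For $0<\eta<1$, $\gamma>1$ and all large $n$, with probability at least
$1-\eta$, $\IE[r_n\mid\mathbf n(n)]$ is at most (\ref{eqn:ts-greedy}).
\end{crl}

\begin{proof}
Expression (\ref{eqn:ts-greedy}) is $2\gamma B_n$ for
$\rho=(1/\sqrt\varepsilon+1/\sqrt q)^{-2}<(1/\varepsilon+1/q)^{-1}$.
\end{proof}

The proof of Theorem~\ref{thm:greedy} covers the other readings too. By
(\ref{eqn:typical}), $\IE[r_n\mid T_n]\le B_n$ for large $n$. The last step
works for any conditioning that determines the counts, such as the whole
sequence of pulled arms. For the realized loss, the first two sentences
already suffice: almost surely $r_n=0$ for all large $n$.

\paragraph{The probability clause is necessary.}
Take $\varepsilon=\frac12$ and $K=101$, so that $q=\frac1{200}$. Let one arm
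be Bernoulli with mean $0.9$, and let the others always return $0.1$. With
probability $0.1\,(199/200)^{n-K}$, the best arm returns $0$ on its first
pull and is not pulled again by time $n$. Therefore
$\IE r_n\ge0.08\,e^{-n/199}$. However, (\ref{eqn:ts-greedy}) equals
$160\gamma\,e^{-0.64n/121}\le160\gamma\,e^{-n/190}$, which is smaller for all
large $n$.

\subsection{\UCBs{} sampling}

\begin{dfn}
Let $c>0$. At time $t\ge K$, the scheme $\UCBs(c)$ chooses an arm with the
greatest index
\[
b_i(t)=\Xb_i(t)+\sqrt{\frac{c\sqrt t}{n_i(t)}}.
\]
\end{dfn}

The proof uses $2\Xb_{i,u}-\Xb_{i,s}$, where $s\le u$: the reflection of an
earlier sample mean through a later one. Its mean is $\mu_i$, and its squared
weights sum to
\begin{equation}\label{eqn:weights}
s\Bigl(\frac2u-\frac1s\Bigr)^2+(u-s)\Bigl(\frac2u\Bigr)^2=\frac1s,
\end{equation}
exactly as for $\Xb_{i,s}$ itself.

\begin{thm}\label{thm:ucb}
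Let $n\ge2K$ and $w=\sqrt{3Kc/\sqrt n}$. Under $\UCBs(c)$ sampling,
\[
\Pr[r_n>6w]\le Kn(n+1)\exp\bigl(-c\sqrt{2n}\bigr).
\]
\end{thm}

\begin{proof}
Put $a=c\sqrt{n/2}$ and $\alpha=\alpha_n$. By (\ref{eqn:weights}), Hoeffding's
inequality and a union bound, with probability at least $1-Kn(n+1)e^{-2a}$,
\begin{equation}\label{eqn:good}
\bigl|2\Xb_{i,u}-\Xb_{i,s}-\mu_i\bigr|\le\sqrt{a/s}
\qquad\text{for all $i$ and all $1\le s\le u\le n$.}
\end{equation}
Assume (\ref{eqn:good}). Its case $u=s$ reads
$|\Xb_{i,s}-\mu_i|\le\sqrt{a/s}$.

There are $\lfloor n/2\rfloor\ge n/3$ times in $[n/2,n)$, so some arm $j$ is
chosen at $n/(3K)$ or more of them. Let $t$ be the last of these at which $j$
is chosen, and let $b=b_j(t)$. Counting the initial pull,
$n_j(n)\ge n_j(t)\ge n/(3K)$. Thus the exploration term in $b$ is at most $w$,
and both $\Xb_j(t)$ and $\Xb_j(n)$ are within $w$ of $\mu_j$. Hence
\[
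b\le\Xb_j(n)+3w\le\Xb_\alpha(n)+3w.
\]
Since $b$ is the greatest index at time $t\ge n/2$, every arm $i$ satisfies
$b\ge\Xb_{i,s}+\sqrt{a/s}$ with $s=n_i(t)$. Apply (\ref{eqn:good}) to an
optimal arm with $u=s$, and to $\alpha$ with $u=n_\alpha(n)$:
\[
b\ge\mu_*,\qquad b\ge2\Xb_\alpha(n)-\mu_\alpha.
\]
The three bounds on $b$ give
$\mu_\alpha\ge2(b-3w)-b=b-6w\ge\mu_*-6w$.
\end{proof}

\begin{crl}[Theorem 2 of Tolpin and Shimony]
If $n\ge2K$ and $n>(108Kc/\Delta^2)^2$, then
\begin{equation}\label{eqn:ucb-regret}
\IE r_n\le Kn(n+1)\exp\bigl(-c\sqrt{2n}\bigr).
\end{equation}
For $0<\eta<1$, $\gamma>1$ and all large $n$, expression (\ref{eqn:ts-ucb})
bounds $\IE r_n$, and it bounds any given conditional expectation of $r_n$
with probability at least $1-\eta$.
\end{crl}

\begin{proof}
For these $n$ we have $6w<\Delta$, so $r_n\le6w$ forces $r_n=0$. As $r_n\le1$,
this gives (\ref{eqn:ucb-regret}). Since $\sqrt2>\frac12$, the ratio of
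$\IE r_n$ to (\ref{eqn:ts-ucb}) tends to $0$. Markov's inequality gives the
last claim.
\end{proof}

\subsection{Comparison of the proofs}

For $\varepsilon$-greedy, the limit of the counts is the one step retained
from the original outline. The threshold, the two tail estimates and the
equation that balances them become a single estimate. Its exponent is
strictly better, and the surplus pays for the union bound that handles the
random counts.

For \UCBs{}, the limit $n_i(n)\sim c\sqrt n/\Delta_i^2$, on which the original
outline rests, is not used. Neither is the upper or lower bound on the counts
from the analysis of UCB-E. All that is needed about the counts comes from the
pigeonhole principle, and the proof of Theorem~\ref{thm:ucb} has no limit,
induction or case distinction. The exponent improves from $c\sqrt n/2$ to
$c\sqrt{2n}-O(\log n)$.

\section{Conclusion and Future Work}

Both bounds of Tolpin and Shimony follow from Hoeffding's inequality for a
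suitable combination of sample means: a difference between arms for
$\varepsilon$-greedy, and a reflection within one arm for \UCBs{}. Neither
proof needs the best arm to be unique.

The proof of Theorem~\ref{thm:ucb} applies with any positive nondecreasing
$f(t)$ in place of $c\sqrt t$, on setting $a=f(n/2)$ and
$w=\sqrt{3Kf(n)/n}$. For ordinary UCB, with $f(t)=2\log t$, it gives
$\IE r_n=O(\sqrt{K\log n/n})$ uniformly over the reward distributions. For
selection by greatest sample mean, \citet[Remark~4]{BMS} obtained order
$1/\sqrt{\log n}$.

Like the original theorems, these results concern independent, stationary
rewards. At the root of a search tree, the rewards drift as the policy in the
deeper nodes changes. Whether the reflection argument extends to that setting
is a question for further work.

\end{document}
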